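# Optimal Dimension and Precision for Embeddings of High-Dimensional Polygonal Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far $n$ polygonal curves with $m$ vertices each can be compressed if their continuous Fréchet distances must be preserved within a factor $1\pm\varepsilon$. The best known embeddings use $O(\varepsilon^{-2}\log(nm))$ real coordinates per vertex. We lower the target dimension to $O(\varepsilon^{-2}\log(2+\varepsilon^2nm))$, which is optimal among Johnson–Lindenstrauss embeddings for all $\varepsilon\ge(nm)^{-1/2}$. For fixed $\varepsilon$, the embedded curves can be stored with a constant number of reals and machine words per vertex. If only the Fréchet distances matter, a constant number of bits per coordinate suffices, apart from a term that records their scales. Neither bound depends on the edge lengths. Finally, when $m\log(2m)\le\varepsilon^2n$ and $\varepsilon$ is below an absolute constant, we show that no embedding of any kind that retains the complexity of the curves achieves an asymptotically smaller dimension.

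## 1 Introduction

A multivariate time-series with $m$ readings of $d$ sensors becomes a polygonal curve in $\mathbb R^d$ when consecutive readings are joined by line segments. The continuous Fréchet distance compares such curves independently of their sampling rates. When $d$ is large, one would like to replace a collection of $n$ curves by a smaller object with nearly the same distances. Throughout, $N:=nm$, $\varepsilon\in(0,1/2)$, $\log$ has base two, and
$$k:=\varepsilon^{-2}\log(2+\varepsilon^2N).$$

Meintrup, Munteanu and Rohde [15] applied a Johnson–Lindenstrauss (JL) embedding [12] to the vertices and joined the images by segments. Their main theorem states that the resulting curves, in $O(\varepsilon^{-2}\log N)$ dimensions, satisfy
$$(1-\varepsilon)^2d_F^2(\tau,\sigma)-2\varepsilon\alpha^2\le d_F^2(F(\tau),F(\sigma))\le(1+\varepsilon)^2d_F^2(\tau,\sigma)+2\varepsilon\alpha^2,$$
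where $\alpha$ is the largest edge length of $\tau$ and $\sigma$. Psarros and Rohde [19] removed the additive term using linear maps. Ebbens, Lu and Munteanu [8] simplified and generalized that result. The dimension is the same in all three works.

We first reduce the dimension to $O(k)$. Jain [11] recently obtained this bound for $N$ points. Curves require $\Theta(N^2)$ auxiliary vectors, and applying his theorem to that many points gives no gain. We therefore use a bound that counts vectors instead of points. The dimension improves asymptotically when $\varepsilon=N^{-1/2+o(1)}$. For example, at $\varepsilon^2=\log N/N$ it drops from $\Theta(N)$ to $O(N\log\log N/\log N)$.

Our second improvement also applies to constant $\varepsilon$. It concerns the size of the embedded curves. Their coordinates cannot simply be rounded, because two very long edges may pass very close to each other. We factor the matrix of vertices so that all such sensitivity lies in one factor with only $O(N)$ real parameters. The other factor tolerates coarse rounding. For fixed $\varepsilon$, this removes the factor $\log N$ from the number of stored values.

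The same factorization bounds the number of essentially different distance matrices that curves in a given dimension can produce. This yields an encoding without real numbers. It also yields a dimension lower bound against arbitrary embeddings, which need not preserve distances between vertices.

| Result | Error | Dimension | Storage per vertex, amortized |
|---|---|---|---|
| [15] | $1\pm\varepsilon$ and additive | $O(\varepsilon^{-2}\log N)$ | $O(\varepsilon^{-2}\log N)$ reals |
| [19], [8] | $1\pm\varepsilon$ | $O(\varepsilon^{-2}\log N)$ | $O(\varepsilon^{-2}\log N)$ reals |
| Theorem 7 | $1\pm\varepsilon$ | $O(k)$ | $12$ reals and $O(k\log\frac1\varepsilon)$ bits |
| Corollary 13 | $1\pm\varepsilon$ | $O(k)$ | $O(k+\frac1m\log\log\Phi)$ bits |

Here $\Phi$ bounds the ratio of the largest to the smallest Fréchet distance. Unlike the earlier maps, ours depend on the input, and we make no claims about running time.

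**Our contributions**

1) We give a JL embedding for curves with purely multiplicative error, optimal dimension, and a description that uses $O(1)$ reals per vertex (Theorem 7).

2) We encode all Fréchet distances in $O(Nk+n\log\log\Phi)$ bits, whatever the edge lengths (Corollary 13).

3) We prove matching lower bounds of $\Omega(k)$ dimensions and $\Omega(Nk)$ bits for arbitrary embeddings and encodings, when $m\log(2m)\le\varepsilon^2n$ (Theorem 14).

4) We show that the dependence of the dimension on $m$ can be removed for arbitrary embeddings (Corollary 8), but not for linear ones (Proposition 15).

### 1.1 Related work

**Random projections for curves** The closest works are [15, 19, 8]. From [8] we take the observation that all relevant difference vectors lie in $N^2$ subspaces of dimension at most four. Munteanu, Russo, Saulpic and Schwiegelshohn [16] study terminal embeddings, which also handle query curves outside the input.

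**Optimal dimension for points** Larsen and Nelson [13] and Alon and Klartag [2] showed that, for some sets of $N$ points, every $(1\pm\varepsilon)$-embedding needs dimension
$$\Omega\big(\min\{N,\ \varepsilon^{-2}\log(2+\varepsilon^2N)\}\big).\tag{1}$$
Jain [11] matched this with a linear map. For the pairwise differences of a point set, our Lemma 5 is his theorem, and we do not claim that the lemma is beyond his method. Our proof runs the random walk of Lovett and Meka [14] on matrices, in the spirit of rank reduction for semidefinite programs [17].

**Metric compression** Optimal bit bounds for points are due to Alon and Klartag [2] for additive error and to Indyk and Wagner [10] for multiplicative error. Applied to curves, they control only distances between vertices, which leaves the additive error of [15]. Lemma 10 adapts the Gaussian correlation argument of [2]. Lemma 6 applies the volumetric spanners of Hazan and Karnin [9], with the exchange argument used by Bhaskara, Mahabadi and Vakilian [4]. Deriving a dimension bound by counting configurations of sparse vectors is the strategy of [13].

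**Predicates for the Fréchet distance** The free space diagram of Alt and Godau [3] can be described by low-degree predicates [1]. These have been used to bound VC dimensions [7]. We apply them with $O(N)$ real variables, independently of the dimension.

## 2 Dimension Reduction for Polygonal Curves

We first fix notation. Proofs are collected in Appendix A. We write $a=(1\pm\varepsilon)b$ for $(1-\varepsilon)b\le a\le(1+\varepsilon)b$.

**Definition 1 (polygonal curve, family).** The polygonal curve with vertices $v_1,\dots,v_m\in\mathbb R^d$ is the map $\tau:[0,1]\to\mathbb R^d$ with $\tau(\frac{a-1}{m-1})=v_a$ that is affine between these parameters. Its complexity is $m$. A *family* is a tuple $T=(\tau_1,\dots,\tau_n)$ of such curves, where $n,m\ge2$.

Vertices may repeat, so shorter curves and single points are included.

**Definition 2 (continuous Fréchet distance).** With $h$ ranging over the increasing homeomorphisms of $[0,1]$,
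$$d_F(\tau,\sigma):=\inf_h\max_{s\in[0,1]}\|\tau(s)-\sigma(h(s))\|.$$

**Definition 3 (JL embedding for curves, after [15]).** Let $f$ map the vertices of $T$ to $\mathbb R^{d'}$ and preserve their pairwise distances within $1\pm\varepsilon$. The induced embedding $F$ sends the curve with vertices $v_1,\dots,v_m$ to the curve with vertices $f(v_1),\dots,f(v_m)$.

The *vertex matrix* $V\in\mathbb R^{d\times N}$ of a family has its vertices as columns, listed curve by curve. Then $\tau_i(s)=Vp_i(s)$, where $p_i(s)\in\mathbb R^N$ is a convex combination of two consecutive standard basis vectors and does not depend on $V$.

For each pair of edges, let $S$ be the set of indices of their endpoints and let $E_S\subseteq\mathbb R^N$ be the corresponding coordinate subspace. There are at most $N^2$ such subspaces, each of dimension at most four. We call a vector *local* if it lies in one of them. Every difference $p_i(s)-p_j(s')$ is local.

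The following step removes a quarter of the dimensions.

**Proposition 4.** For unit vectors $x_1,\dots,x_M\in\mathbb R^r$ there is a linear map $A$ of rank at most $3r/4$ such that, for all $j$,
$$\big|\|Ax_j\|^2-1\big|\le\delta(r):=\sqrt{\frac{128\ln(2+128M/r^2)}{r}}.$$

Under iteration the errors sum like a geometric series.

**Lemma 5.** For unit vectors $x_1,\dots,x_M$ and $\eta\in(0,1)$ there is a linear map $A$ into dimension $O(\eta^{-2}\log(2+\eta^4M))$ with $\|Ax_j\|^2=1\pm\eta$ for all $j$.

Next we split a vertex matrix into a factor that can be rounded and a factor with few parameters. We write $X^+$ for the Moore–Penrose inverse.

**Lemma 6.** Every vertex matrix $V\in\mathbb R^{t\times N}$ with $V\ne0$ factors as $V=UR$ such that

1. $U\in\mathbb R^{t\times2N}$ has columns of norm one;
2. $\|Rc\|\le\|Vc\|$ for every local vector $c$;
3. $R=(\Pi B)^+$, where $B\in\mathbb R^{N\times2N}$ has local columns and $\Pi$ is the orthogonal projection onto the orthogonal complement of at most $N$ local vectors.

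If every four columns of $V$ are linearly independent, then $\Pi=I$ and $R=B^\top(BB^\top)^{-1}$.

By the second property, an absolute rounding error in $U$ causes only a relative error in $Vc$, however small $\|Vc\|$ is. This leads to the main theorem.

**Theorem 7.** Every family $T$ has a JL embedding $F$ into dimension
$$d'=O\big(\varepsilon^{-2}\log(2+\varepsilon^2nm)\big)$$
such that, for all $\tau,\sigma\in T$ and $s,s'\in[0,1]$,
$$\|F(\tau)(s)-F(\sigma)(s')\|=(1\pm\varepsilon)\|\tau(s)-\sigma(s')\|.\tag{2}$$
In particular,
$$(1-\varepsilon)\,d_F(\tau,\sigma)\le d_F(F(\tau),F(\sigma))\le(1+\varepsilon)\,d_F(\tau,\sigma).$$
In addition, either one of the following properties can be required.

(a) $F$ is induced by a linear map.

(b) Up to a scalar depending only on $\varepsilon$ and $d'$, the vertex matrix of $F(T)$ is $YR$, where $Y$ is an integer matrix and $R$ has the form in Lemma 6(3). These matrices are specified by $12N$ reals and $O(Nk\log(1/\varepsilon))$ bits.

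Recovering the vertices in (b) takes only linear algebra. Since a JL embedding preserves the distances between vertices, (1) shows that $d'$ is optimal for all $n$, $m$ and $\varepsilon\ge N^{-1/2}$. For smaller $\varepsilon$, the span of the vertices already has the optimal dimension up to a constant.

If we drop Definition 3 and ask only for curves with the right Fréchet distances, then $m$ disappears from the bound.

**Corollary 8.** Every family can be replaced by one of complexity $\min\{m,n\}$ in dimension $O(\varepsilon^{-2}\log(2+\varepsilon n))$ whose Fréchet distances agree with the original ones within $1\pm\varepsilon$. If $m\ge n$, dimension one suffices, without error.

The case $m\ge n$ uses the known representation of finite metrics by univariate curves, cf. [6]. It needs the distances as input and discards the shapes of the curves. We include it because it shows where lower bounds for arbitrary embeddings must stop.

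## 3 Precision Reduction for Polygonal Curves

We now remove the real parameters and the factor $\log(1/\varepsilon)$ from Theorem 7(b), keeping only the guarantee on Fréchet distances.

**Definition 9 (close families).** A family is *$\Phi$-bounded* if $d_F(\tau_i,\tau_j)\in[1,\Phi]$ for all $i\ne j$. Two families are *$\varepsilon$-close* if corresponding Fréchet distances differ by a factor of at most $1+\varepsilon$.

In place of rounding $U$, we guess a substitute at random. The guess rarely succeeds, but its success probability is large enough for counting.

**Lemma 10.** Let $U\in\mathbb R^{t\times2N}$ have unit columns, and let $z_1,\dots,z_M$ satisfy $\|z_j\|\le1=\|Uz_j\|$. For $\eta\in(0,1)$ put
$$\kappa:=t+18\eta^{-2}\ln\big(6+6M/(tN)\big).$$
Let $G,G'$ be independent $t\times2N$ matrices with independent $\mathcal N(0,1/t)$ entries. With probability at least $(t/(e^2\kappa))^{2tN}$, we have $|\langle Gz_j,G'z_j\rangle-1|\le2\eta$ for all $j$.

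The substitute is a quadratic form that need not be positive semidefinite. For a quadratic form $Q$ on $\mathbb R^N$, put
$$D_Q(i,j):=\inf_h\max_sQ\big(p_i(s)-p_j(h(s))\big).$$

**Lemma 11.** For each $r\in\mathbb R$ there are $O(N^3)$ polynomials of constant degree in the coefficients of $Q$, depending only on $n,m,r$, with the following property. If $Q$ is nonnegative on local vectors, then their signs determine, for all $i\ne j$, whether $D_Q(i,j)\le r$.

Combining Lemmas 6, 10 and 11 bounds the number of different families in a given dimension.

**Theorem 12.** Let $t\ge4$ and $\Phi\ge4$. Let $\mathcal T$ be a collection of $\Phi$-bounded families in $\mathbb R^t$, no two of which are $\varepsilon$-close. Then
$$\log|\mathcal T|=O\left(Nt\log\Big(2+\frac{\log(2+N/t)}{\varepsilon^2t}\Big)+N\log\frac N\varepsilon+n\log\log\Phi\right).$$

Counting sign patterns with all $Nt$ coordinates as variables would give the term $Nt\log(N/\varepsilon)$. In Theorem 12, the factors $t$ and $\log(N/\varepsilon)$ appear in separate terms.

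**Corollary 13.** For all $n,m,\varepsilon$ and $\Phi\ge4$ there is a fixed list of $2^{O(Nk+n\log\log\Phi)}$ families of complexity $m$ in dimension $O(k)$ with the following property. For every $\Phi$-bounded family in any dimension, some member of the list has the same Fréchet distances within $1\pm\varepsilon$.

The index of that member is an encoding with $O(1)$ bits per coordinate and $O(\log\log\Phi)$ further bits per curve. The latter term is already needed for points [10].

## 4 Lower Bounds under the Fréchet Distance

The bound (1) does not apply to embeddings that may distort distances between vertices. Such an embedding could reuse vertices for other purposes or store information in very long edges, and Corollary 8 shows that this freedom can help. It gives no asymptotic gain as long as $m$ is somewhat smaller than $\varepsilon^2n$.

**Theorem 14.** For every integer $\beta\ge1$ there are $c,\varepsilon_0>0$ such that the following hold whenever $\varepsilon\le\varepsilon_0$ and $m\log(2m)\le\varepsilon^2n$.

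(a) There is a family of $n$ curves of complexity $m$ such that every family of complexity $\beta m$ with the same Fréchet distances within $1\pm\varepsilon$ has dimension at least $ck$.

(b) Every encoding of $(3/\varepsilon)$-bounded families that determines their Fréchet distances within $1\pm\varepsilon$ uses at least $cNk$ bits on some input.

For small fixed $\varepsilon$ and large $n$, the optimal dimension over all complexity-preserving embeddings is therefore $\Theta(\varepsilon^{-2}\log n)$ up to $m\approx\varepsilon^2n/\log n$, and it is $1$ from $m=n$ on. We leave the range in between open.

Linear maps cannot avoid the dependence on $m$, even for four curves.

**Proposition 15.** Let $m^{-1/5}\le\varepsilon<1/3$. There are four curves of complexity $m$ such that every linear map preserving their Fréchet distances within $1\pm\varepsilon$ has rank $\Omega(\varepsilon^{-2}\log m)$.

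The spike curves in its proof resemble the star-shaped curves that Driemel and Krivošija [5] used against projections onto a line.

## A Deferred proofs

We use the following known facts.

**Nets** [21, Sections 4.2 and 4.4]. The unit sphere of a Euclidean space of dimension at most four has a $1/4$-net with at most $9^4$ points. The norm of a linear map is at most $4/3$ times its maximum on the net. The largest absolute value of a quadratic form on the sphere is at most twice that on the net.

**Gaussian correlation** [20]. For a centered Gaussian measure $\mu$ and closed, convex, origin-symmetric sets $P_j$, we have $\mu(\bigcap_jP_j)\ge\prod_j\mu(P_j)$.

**Sign patterns** [22, 18]. Any $\nu$ real polynomials of degree at most $\Delta$ in $v$ variables realize at most $(C\nu\Delta)^v$ sign vectors in $\{-,0,+\}^\nu$, where $C$ is an absolute constant.

We also record the elementary estimate
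$$\log(N/\varepsilon)\le\log(2+\varepsilon^2N)+3\log(1/\varepsilon)\le4\varepsilon^2\log(1/\varepsilon)\,k\le k.\tag{3}$$

### Proof of Proposition 4

Write $\delta=\delta(r)$. Equip the symmetric $r\times r$ matrices with the Frobenius inner product, and let
$$P:=\{H:\ -I\preceq H\preceq I,\ \ |x_j^\top Hx_j|\le\delta\text{ for all }j\}.$$
For $H\in P$, call $j$ *tight* if $|x_j^\top Hx_j|=\delta$. Let $\mathcal L(H)$ be the space of symmetric matrices $X$ that vanish on the eigenspaces of $H$ for $\pm1$ and satisfy $x_j^\top Xx_j=0$ for all tight $j$. Moving in a direction of $\mathcal L(H)$ preserves these eigenvectors and tight constraints, and sufficiently small moves stay in $P$.

Start at $H=0$. Run a standard Brownian motion in $H+\mathcal L(H)$ until a further eigenvalue reaches $\pm1$ or a further constraint becomes tight. Then update $\mathcal L(H)$ and continue. There are at most $r+M$ updates. Stop at the first time $\theta$ at which one of the following holds:

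1. at least $r/2$ eigenvalues lie in $\{-1,1\}$;
2. at least $r^2/16$ constraints are tight;
3. the time equals $64/r$.

The process is a bounded continuous martingale in $P$. Before time $\theta$ we have $\dim\mathcal L(H)\ge r^2/8-r^2/16=r^2/16$. Therefore
$$r\ge\mathbb E\|H_\theta\|_{\mathrm F}^2=\mathbb E\int_0^\theta\dim\mathcal L(H_u)\,du\ge\frac{r^2}{16}\,\mathbb E\theta.$$
By Markov's inequality, the third condition has probability at most $1/4$.

Since $\|x_jx_j^\top\|_{\mathrm F}=1$, the martingale $x_j^\top H_ux_j$ has quadratic variation at most $64/r$. The exponential martingale inequality shows that $j$ becomes tight with probability at most
$$2e^{-\delta^2r/128}\le\frac{r^2}{64M}.$$
So the second condition also has probability at most $1/4$.

Hence some $H\in P$ satisfies the first condition. After replacing $H$ by $-H$ if necessary, at least $r/4$ of its eigenvalues equal $-1$. Then $A:=(I+H)^{1/2}$ has rank at most $3r/4$, and $\|Ax_j\|^2=1+x_j^\top Hx_j$. ∎

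### Proof of Lemma 5

Let $r_0:=C\eta^{-2}\ln(2+\eta^4M)$. For a large constant $C$ we have $128M/r_0^2\le\eta^4M$, and hence $\delta(r_0)\le\eta/16$.

While the current dimension exceeds $r_0$, apply Proposition 4 to the normalized current vectors and pass to the range of the map. The dimensions $r_1>r_2>\dots$ at which this happens exceed $r_0$ and satisfy $r_{i+1}\le3r_i/4$. Since $\delta(r)\sqrt r$ is nonincreasing,
$$\sum_i\delta(r_i)\le\delta(r_0)\sum_{i\ge0}(3/4)^{i/2}\le8\,\delta(r_0)\le\eta/2.$$
The composition of the maps thus multiplies each squared norm by a factor between $1-\eta/2$ and $e^{\eta/2}\le1+\eta$. ∎

### Proof of Lemma 6

Let $Z$ be the span of the local vectors in $\ker V$. It has a basis of at most $N$ local vectors. Let $\Pi$ be the orthogonal projection onto $Z^\perp$, so that $V\Pi=V$. Put
$$\mathcal C:=\{c\text{ local}:\ \|Vc\|=1\}.$$
The set $\Pi\mathcal C$ is compact, because $\Pi$ vanishes on each $E_S\cap\ker V$. It spans $Z^\perp$, because each standard basis vector lies in $Z$ or is a multiple of an element of $\mathcal C$.

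Choose $b_1,\dots,b_{2N}\in\mathcal C$, with repetitions allowed, to maximize the determinant on $Z^\perp$ of
$$\Sigma:=\sum_i\Pi b_ib_i^\top\Pi.$$
The maximum is positive. Since $\sum_ib_i^\top\Sigma^+b_i=\dim Z^\perp\le N$, some $i$ has $b_i^\top\Sigma^+b_i\le1/2$. Exchanging this $b_i$ for any $c\in\mathcal C$ multiplies the determinant by
$$(1-b_i^\top\Sigma^+b_i)(1+c^\top\Sigma^+c)+(b_i^\top\Sigma^+c)^2.$$
By maximality this factor is at most one, so $c^\top\Sigma^+c\le1$.

Let $B$ have columns $b_i$, and set $U:=VB$ and $R:=(\Pi B)^+=B^\top\Sigma^+$. The columns of $U$ are unit vectors, and
$$UR=V\Sigma\Sigma^+=V\Pi=V.$$
Moreover, $\|Rc\|^2=c^\top\Sigma^+c$. By scaling, this gives property 2 when $Vc\ne0$. If $c$ is local and $Vc=0$, then $c\in Z$ and $Rc=0$.

If every four columns of $V$ are independent, then $Z=\{0\}$, which gives the last claim. ∎

### Proof of Theorem 7

Put $\eta:=\varepsilon/10$ and $M:=9^4N^2$. It suffices to find a vertex matrix $V'$ with $\|V'c\|=(1\pm\varepsilon)\|Vc\|$ for all local $c$. This is (2) when $c=p_i(s)-p_j(s')$. In particular, equal vertices receive equal images, so $V'$ defines a JL embedding. Taking the maximum over $s$ and the infimum over $h$ in (2) gives the bound on $d_F$. We may assume $V\neq0$.

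*Part (a).* Take a $1/4$-net of the unit sphere of each space $VE_S$. Together the nets have at most $M$ vectors. Lemma 5 gives a linear map $A$ into dimension
$$t=O\big(\eta^{-2}\log(2+9^4\eta^4N^2)\big)=O(k).$$
The quadratic form $\|Ax\|^2-\|x\|^2$ has absolute value at most $\eta$ on the nets, and hence at most $2\eta$ on the spheres. So $V_1:=AV$ satisfies $\|V_1c\|=(1\pm2\eta)\|Vc\|$ for all local $c$.

*Part (b).* By (3), we may add zero rows to $V_1$ so that $t>\ln M$ and still $t=O(k)$. Factor $V_1=UR$ by Lemma 6, and put $\gamma:=\eta/\sqrt t$. Round each entry of $U$, independently and without bias, to a neighboring multiple of $\gamma$. Write the result as $\gamma Y=U+W$, where $Y$ is an integer matrix.

Fix $z$ with $\|z\|\le1$. The coordinates of $Wz$ are independent. By Hoeffding's lemma, each coordinate $\xi$ satisfies $\mathbb Ee^{\lambda\xi}\le e^{\lambda^2\gamma^2/2}$ for all $\lambda$. With an independent standard Gaussian $g$, this gives
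$$\mathbb Ee^{\xi^2/(4\gamma^2)}=\mathbb Ee^{g\xi/(\sqrt2\gamma)}\le\mathbb Ee^{g^2/4}=\sqrt2.$$
Therefore
$$\Pr[\|Wz\|>3\eta]\le2^{t/2}e^{-9t/4}\le e^{-t}<1/M.$$

By Lemma 6(2), the map $V_1c\mapsto Rc$ is a well-defined linear contraction on each space $V_1E_S$. Apply the tail bound to the images of $1/4$-nets of the unit spheres of these spaces. By a union bound and the net inequality, some rounding satisfies
$$\|WRc\|\le4\eta\|V_1c\|\qquad\text{for all local }c.$$
Then $V':=\gamma YR=V_1+WR$ satisfies
$$\|V'c\|=(1\pm4\eta)(1\pm2\eta)\|Vc\|=(1\pm\varepsilon)\|Vc\|.$$

Each column of $Y$ is an integer vector of norm at most $2\sqrt t/\eta$. By comparing volumes, there are $(O(1)/\eta)^t$ such vectors, so $Y$ takes $O(Nk\log(1/\varepsilon))$ bits. The matrix $R$ is determined by at most $3N$ local vectors. Each takes four reals and $O(\log N)=O(k)$ bits for its support. ∎

### Proof of Corollary 8

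If $m<n$, apply Theorem 7 and use $\varepsilon^2N\le(\varepsilon n)^2$.

Now let $m\ge n$. Write $d_{ij}:=d_F(\tau_i,\tau_j)$, and let $\Delta>0$ be an upper bound on these distances. Let $\sigma_i$ be the univariate curve with vertices
$$(-1)^j\,10\Delta+d_{ij},\qquad j=1,\dots,n.$$
Matching vertices of equal index gives
$$d_F(\sigma_i,\sigma_{i'})\le\max_j|d_{ij}-d_{i'j}|=d_{ii'}.$$

For the converse, consider a matching of cost at most $2\Delta$. On each curve, the parameters at which the absolute value exceeds $5\Delta$ form $n$ intervals with alternating signs. On the $j$-th interval, the absolute value is largest at vertex $j$. The vertices of either curve are matched, in order, into intervals of the other curve with alternating signs. So vertex $j$ is matched into interval $j$. The $j$-th vertex with the larger absolute value then has distance at least $|d_{ij}-d_{i'j}|$ from its partner. This holds for every $j$, so the cost is at least $d_{ii'}$. ∎

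### Proof of Lemma 10

For vectors $w_1,\dots,w_M$ of norm at most $3$, define
$$P_j:=\{W\in\mathbb R^{t\times2N}:\ |\langle Wz_j,w_j\rangle|\le\eta,\ \ \|Wz_j\|\le2\},\qquad P:=\bigcap_jP_j.$$
These sets are closed, convex and symmetric. Let $\mu_a$ be the law of a matrix with independent $\mathcal N(0,1/a)$ entries.

Under $\mu_\kappa$, the first condition of $P_j$ fails with probability at most $2e^{-\eta^2\kappa/18}$. Since $\kappa\ge t$, Gaussian concentration shows that the second fails with probability at most $e^{-\kappa/2}$. Hence
$$1-\mu_\kappa(P_j)\le3e^{-\eta^2\kappa/18}\le\min\Big\{\frac12,\ \frac{tN}{2M}\Big\}.$$
Gaussian correlation, together with $1-x\ge e^{-2x}$ on $[0,1/2]$, gives $\mu_\kappa(P)\ge e^{-tN}$.

Comparing densities in dimension $2tN$ gives $\mu_t(P)\ge(t/\kappa)^{tN}\mu_\kappa(P)$. Since $P$ is symmetric and $\|U\|_{\mathrm F}^2=2N$,
$$\mu_t(U+P)=e^{-tN}\int_P\cosh\big(t\langle U,W\rangle\big)\,d\mu_t(W)\ge\Big(\frac t{e^2\kappa}\Big)^{tN}.\tag{4}$$

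Apply (4) to $G$ with $w_j=Uz_j$. On the event $G\in U+P$ we have
$$|\langle Gz_j,Uz_j\rangle-1|\le\eta\qquad\text{and}\qquad\|Gz_j\|\le3.$$
Condition on such a $G$, and apply (4) to $G'$ with $w_j=Gz_j$. The resulting event gives $|\langle Gz_j,G'z_j-Uz_j\rangle|\le\eta$. Adding the errors and multiplying the probabilities proves the lemma. ∎

### Proof of Lemma 11

We follow [3, 1] and check that convexity within cells is all that is needed. Fix $i\ne j$, and call $(s,s')\in[0,1]^2$ *free* if $Q(p_i(s)-p_j(s'))\le r$. The vertex parameters divide the square into cells. The free part of each cell is closed and convex, because $Q$ is positive semidefinite on the corresponding $E_S$.

By continuity and compactness, $D_Q(i,j)\le r$ holds exactly when a free path, nondecreasing in both coordinates, joins $(0,0)$ to $(1,1)$. By convexity, such a path exists exactly when these two corners are free and some monotone staircase of closed cells admits free, monotonically ordered crossing points on the sides between consecutive cells.

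Where the staircase turns, the order of the crossing points is automatic. Along a straight run, we need a nondecreasing choice of points from closed intervals $I_1,\dots,I_\ell$. Such a choice exists exactly when, for all $a\le b$, some point of $I_a$ is at most some point of $I_b$. In that case one can choose $\max_{a\le b}\min I_a$ from $I_b$.

The answer is therefore determined by the corner conditions and by the statements
$$\exists\,0\le\lambda\le\lambda'\le1:\quad Q\big((1-\lambda)e_u+\lambda e_{u+1}-e_v\big)\le r\ \text{ and }\ Q\big((1-\lambda')e_u+\lambda'e_{u+1}-e_{v'}\big)\le r,$$
where $(u,u+1)$ is an edge and $v,v'$ are vertex indices. Over all pairs of curves there are $O(N^3)$ statements. Each has constant size and involves a constant number of coefficients of $Q$. By the Tarski–Seidenberg theorem, each is a Boolean combination of $O(1)$ polynomial sign conditions of degree $O(1)$. ∎

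### Proof of Theorem 12

It suffices to treat finite $\mathcal T$. Put $\eta:=\varepsilon/20$. Since $t\ge4$, an arbitrarily small perturbation makes every four vertices of each family linearly independent. We choose it so small that no two families become $\varepsilon$-close and all distances lie in $[1/2,2\Phi]$.

*Step 1: fixing the scales.* For each family, take a minimum spanning tree of its $n$ curves under $d_F$, and round the edge lengths down to powers of two. At most $(\log\Phi+4)^n$ lists of rounded lengths occur. At the cost of this factor, we may assume that all families have the same list.

The distance between two curves is at least the length of the longest edge on their tree path, and at most $n$ times that length. So every distance lies in $[w,2nw]$ for some listed $w$. Let $\mathcal R$ consist of the integer powers of $1+\eta$ that lie in one of the intervals $[w^2/4,\,16n^2w^2]$. Then $|\mathcal R|=O(n\eta^{-1}\log n)$.

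*Step 2: one pair of matrices for many families.* For each $T\in\mathcal T$, fix a factorization $V_T=U_TR_T$ from Lemma 6, with $R_T=B_T^\top(B_TB_T^\top)^{-1}$. Draw a single pair $(G,G')$ as in Lemma 10, and define
$$Q_T(c):=\langle GR_Tc,\,G'R_Tc\rangle.$$
Say that the pair *fits* $T$ if $Q_T(c)=(1\pm4\eta)\|V_Tc\|^2$ for all local $c$.

In each $E_S$, take a $1/4$-net of the unit sphere of the Euclidean norm $c\mapsto\|V_Tc\|$. This gives at most $9^4N^2$ vectors $c$. The vectors $z=R_Tc$ satisfy the hypotheses of Lemma 10. By that lemma and the net inequality, the pair fits $T$ with probability at least $\rho$, where
$$\log(1/\rho)=O\left(Nt\log\Big(2+\frac{\log(2+N/t)}{\varepsilon^2t}\Big)\right).$$
By averaging, some pair fits at least $\rho|\mathcal T|$ families. Fix such a pair. For every family $T$ that it fits, $Q_T$ is nonnegative on local vectors, and
$$D_{Q_T}(i,j)=(1\pm4\eta)\,d_F^2(\tau_i,\tau_j).\tag{5}$$

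*Step 3: counting the families that the pair fits.* For each column of $B_T$, record a set $S$ such that the column lies in $E_S$. There are at most $N^{4N}$ records. Once the record is fixed, $B_T$ has at most $8N$ real variables. By Cramer's rule, each coefficient of $Q_T$ is a fixed polynomial of degree $O(N)$ in these variables, divided by $\det(B_TB_T^\top)^2>0$.

Substitute these expressions into the polynomials of Lemma 11 for all $r\in\mathcal R$, and clear the positive denominators. We obtain $O(N^3|\mathcal R|)$ polynomials of degree $O(N)$ in at most $8N$ variables. They realize $(N/\varepsilon)^{O(N)}$ sign vectors.

Suppose that the pair fits two families $T,T'$ with the same record and the same sign vector. Then $D_{Q_T}(i,j)\le r$ and $D_{Q_{T'}}(i,j)\le r$ are equivalent for every $r\in\mathcal R$. By (5) and Step 1, the two consecutive powers of $1+\eta$ that enclose $D_{Q_T}(i,j)$ belong to $\mathcal R$. So the two values differ by a factor of at most $1+\eta$. By (5) again, the corresponding squared Fréchet distances differ by a factor of at most
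$$(1+\eta)\,\frac{1+4\eta}{1-4\eta}\le1+\varepsilon.$$
Thus $T$ and $T'$ are $\varepsilon$-close, and so they are the same member of $\mathcal T$.

It follows that $\rho|\mathcal T|\le(N/\varepsilon)^{O(N)}$. Together with the factor from Step 1, this proves the theorem. ∎

### Proof of Corollary 13

Choose $t=\Theta(k)$ with $t\ge k\geq 4$, large enough for Theorem 7 with error $\varepsilon/4$. Among the families in $\mathbb R^t$ with distances in $[1/2,2\Phi]$, take a maximal collection in which no two are $(\varepsilon/4)$-close.

After scaling by two, Theorem 12 applies with $4\Phi$ in place of $\Phi$. Since $N/t\le\varepsilon^2N$, its first term is $O(Nk)$. By (3), so is its second term. The collection therefore has the claimed size.

For a $\Phi$-bounded family $T$, the family $F(T)$ from Theorem 7 has distances in $[1/2,2\Phi]$. By maximality, it is $(\varepsilon/4)$-close to a member of the collection. The combined error is within $1\pm\varepsilon$. ∎

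### Proof of Theorem 14

Assume $\varepsilon\le1/100$. We construct $2^{\Omega(Nk)}$ families with clearly different distances. At least half of the curves store data, and the others read the data by group tests.

*Parameters.* Put
$$q:=\lfloor(100\varepsilon)^{-2}\rfloor,\qquad p:=\lceil m/2\rceil,\qquad\ell:=\lfloor\log p\rfloor+1,\qquad L:=\Big\lfloor\frac n{2pq\ell}\Big\rfloor.$$
The hypothesis gives $\ell^2\le p\ell\le\varepsilon^2n$ and $m\le\varepsilon^2n$. Hence $L\ge2\varepsilon^2n/(p\ell)$, and
$$Lp\ge2\sqrt{\varepsilon^2n}\ge2(\varepsilon^2N)^{1/4}\ge(2+\varepsilon^2N)^{1/4}.\tag{6}$$

*Words and tests.* Take orthonormal vectors $e_0$ and $e_\iota$ for $\iota\in[q]\times[L]\times[p]$. A *word* is a unit vector
$$x=q^{-1/2}\sum_{g=1}^qe_{(g,a_g,j_g)},$$
with arbitrary $a_g\in[L]$ and $j_g\in[p]$. There are $(Lp)^q$ words. For $g\in[q]$, $a\in[L]$ and $l\in[\ell]$, define the *test*
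$$I_{g,a,l}:=\{(g,a,j):\ j\in[p],\text{ and the $l$-th binary digit of $j$ is }1\}.$$
Each test is nonempty and has at most $p$ elements. Since every $j\in[p]$ has a nonzero digit, the tests that meet the support of a word determine all pairs $(a_g,j_g)$, and hence the word.

*Curves.* Put $o_b:=(4b/\varepsilon)e_0$ for $b\in[p]$. For each $b$ and each test $I$, form a *probe curve*. It visits $o_1,\dots,o_{b-1}$, then all points $o_b-e_\iota$ with $\iota\in I$, and then $o_{b+1},\dots,o_p$. It has at most $2p-1\le m$ vertices. There are $pqL\ell\le n/2$ probe curves.

Each remaining curve is a *data curve* with vertices $o_1+x_1,\dots,o_p+x_p$, for freely chosen words $x_b$. By (6), the number of resulting families is at least
$$(Lp)^{qpn/2}\ge2^{c_1Nk}$$
for an absolute constant $c_1>0$.

*Distances.* Consider a data curve and the probe curve for $(b,I)$. If $I$ misses the support of $x_b$, match the vertices that have the same $e_0$-coordinate and interpolate linearly. This shows that the Fréchet distance is at most $\sqrt2$.

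Otherwise some $\iota\in I$ satisfies $\|x_b+e_\iota\|=\sqrt{2+2/\sqrt q}\le2$. Consider a point of the data curve within distance $2$ of the probe vertex $o_b-e_\iota$. Its $e_0$-coordinate is within $2$ of that of $o_b$, so it lies at most an $\varepsilon/2$ fraction of an edge away from $o_b+x_b$. Its component orthogonal to $e_0$ is therefore within $\varepsilon$ of $x_b$. So the Fréchet distance is at least
$$\sqrt{2+2/\sqrt q}-\varepsilon\ge\sqrt2\,\sqrt{1+100\varepsilon}-\varepsilon\ge\sqrt2\,(1+39\varepsilon).$$

Every curve is within Fréchet distance $1$ of the curve through $o_1,\dots,o_p$, so all distances are at most $2$. Finally, translate each of the $n$ curves by $\varepsilon$ along its own new coordinate axis. This adds $2\varepsilon^2$ to every squared distance, and all distances now lie in $[\varepsilon,3]$.

For any two of our families there is thus a pair of indices whose distance is at most $\sqrt2(1+\varepsilon)$ in one family and at least $\sqrt2(1+39\varepsilon)$ in the other. Since
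$$\frac{(1+39\varepsilon)(1-\varepsilon)}{(1+\varepsilon)^2}>1+\varepsilon,\tag{7}$$
different families need different encodings. After scaling by $1/\varepsilon$, this proves (b).

*Dimension.* Let $\delta\in(0,1/2)$ be a constant to be chosen, and put $t:=\lceil\delta k\rceil$. Since $k\ge\varepsilon^{-2}$, we have $\delta k\ge4$ once $\varepsilon_0$ is small. Suppose that each of our families has a replacement of complexity $\beta m$ in $\mathbb R^t$ with the same distances within $1\pm\varepsilon$. By (7), no two replacements are $\varepsilon$-close. After scaling by $2/\varepsilon$, they are $(8/\varepsilon)$-bounded.

We apply Theorem 12 with $\beta N$ in place of $N$. We have
$$\frac{\log(2+\beta N/t)}{\varepsilon^2t}\le\frac{\log(\beta/\delta)+\log(2+\varepsilon^2N)}{\delta\log(2+\varepsilon^2N)}\le\frac{1+\log(\beta/\delta)}\delta.$$
Bounding the other two terms by (3), we obtain
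$$c_1Nk\le C_\beta\,Nk\,\big(\delta\log(1/\delta)+\varepsilon^2\log(1/\varepsilon)\big),$$
where $C_\beta$ depends only on $\beta$. This is false if first $\delta$ and then $\varepsilon_0$ are chosen small enough. Hence some family needs dimension greater than $\delta k$, which proves (a). ∎

### Proof of Proposition 15

We may assume that $m$ is large. Take $\Theta(\sqrt m)$ points that attain the bound (1), and let $X$ be the set of their normalized differences. Since $\varepsilon\ge m^{-1/5}$, every linear map $A$ with $\|Ax\|=1\pm\varepsilon$ for all $x\in X$ has rank $\Omega(\varepsilon^{-2}\log m)$.

By subdividing great-circle arcs, choose unit vectors $u_1,\dots,u_\ell$ with $\ell=O(|X|)$ and $\|u_{a+1}-u_a\|\le1/4$, such that each $x\in X$ occurs twice in a row. The four curves are:

- the constant curve $0$;
- a curve $\pi$ whose vertices are all $u_a$ and all $4(u_{a+1}-u_a)$;
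- the curve $\tau$ with vertices $0,u_1,0,u_2,0,\dots,u_\ell,0$;
- the curve $\sigma$ with vertices $0,u_2,0,\dots,u_\ell,0$.

Their complexity is at most $m$ if the constant in $\Theta(\sqrt m)$ is small. We call the piece $0,u_a,0$ *spike $a$*.

Let the linear map $A$ preserve the Fréchet distances of these curves within $1\pm\varepsilon$. Since $d_F(0,\pi)=1$, we have
$$\|Au_a\|\le1+\varepsilon\qquad\text{and}\qquad\|A(u_{a+1}-u_a)\|\le(1+\varepsilon)/4.$$

Next, $d_F(\tau,\sigma)\ge1/2$. Otherwise the $2\ell+1$ vertices of $\tau$ would be matched to points of $\sigma$ whose norms lie alternately below and above $1/2$. But the norm along $\sigma$ crosses $1/2$ only $2\ell-2$ times.

Now let $u_i=u_{i+1}=x\in X$. Match spike $a$ of $A\tau$ to spike $a+1$ of $A\sigma$ for $a<i$, and to spike $a$ for $a>i+1$. Match spikes $i$ and $i+1$ of $A\tau$ together to spike $i+1$ of $A\sigma$, by letting $A\sigma$ wait at $Ax/2$ on its way back. This shows
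$$\frac{1-\varepsilon}2\le d_F(A\tau,A\sigma)\le\max\Big\{\frac{1+\varepsilon}4,\ \frac{\|Ax\|}2\Big\}.$$
Since $\varepsilon<1/3$, it follows that $\|Ax\|\ge1-\varepsilon$. Thus $\|Ax\|=1\pm\varepsilon$ for all $x\in X$, and $A$ has rank $\Omega(\varepsilon^{-2}\log m)$. ∎
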